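# The sharp convergence rate of FunCast without conditioning assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functional Data Analysis (FDA) offers a natural way to forecast the continuation of a curve from its past and from functional covariates. For this task, Sezgin, Jacques, Mokrani and Allio proposed FunCast, a least squares model with $Kq$ scalar parameters. For $n$ curves with $m_2$ future measurements each, they bounded its predictive risk by $\mathcal O(K^3p^2qTH\sigma^2/(nm_2))$. They assume bounded covariates, a bounded basis and a well-conditioned design, which on their common grid forces $m_2\ge K$. We show that these three assumptions can be dropped when each curve receives its own measurement times. For every basis and all covariates with largest leverage $h$, suitable times give a risk of at most
$$\frac{\sigma^2HKq}{n\,(m_2-K^\sharp h)},\qquad K^\sharp=K+\mathcal O(\log 2K),$$
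whenever the denominator is positive. This allows a single measurement per curve. As $K\to\infty$, neither the constant nor the threshold can be improved in general, by any times or any estimator. We also treat unbalanced covariates and errors that are correlated along each curve.

**Keywords:** Functional Data Analysis, Functional Regression, Minimax Risk, Sparse Design, Stable Polynomials.

## 1 Introduction

Functional data analysis treats each observation as a curve, although only finitely many of its values are recorded (Ramsay and Silverman 2005). In longitudinal studies this number is often very small, and it is important to know how many values are really needed. We study this question for the forecasting model FunCast of Sezgin et al. (n.d.). The model predicts a function on $[T,T+H]$ from its past and from $p$ covariates on $[0,T]$. It uses $K$ basis functions for the future and $q$ scores for the past. With $n$ curves measured at the same $m_2$ future times under white noise of variance $\sigma^2$, Theorem 3 of that paper states that
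$$\mathcal R_{\rm pred}=\mathcal O\!\left(\frac{K^3p^2qTH\sigma^2}{nm_2}\right).\tag{1}$$
The hidden constant involves uniform bounds on the covariates and on the basis, and the smallest eigenvalue of the design. This eigenvalue vanishes when $m_2<K$, however large $n$ is.

Minimax prediction rates for fully observed functional responses are given by Crambes and Mas (2013) and Sun et al. (2018). Cai and Yuan (2011) showed the benefit of curve-specific times for mean estimation, and Yan and Yao (2026) obtained minimax rates for function-on-function regression from sparse to dense random designs. These results give orders of magnitude over smoothness classes. They do not give sharp bounds that hold, like (1), for fixed covariates and all parameter values. With independent random times, matrix concentration ensures good conditioning only for bounded bases and after logarithmic oversampling (Tropp 2012; Cohen et al. 2013).

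The closest results come from experimental design. If the $nm_2$ measurements may be distributed freely among the curves, volume sampling gives a risk of at most $\sigma^2HKq/(nm_2-Kq+1)$ (Avron and Boutsidis 2013; Dereziński et al. 2022; Nikolov et al. 2022; Lau et al. 2025). Prescribing the number of measurements of *each* curve, as in FunCast, makes the problem much harder. Such constraints were studied for the determinant criterion by Nikolov and Singh (2016). For $K=2$ and $m_2=1$, finding a well-conditioned design already contains the form of the Kadison–Singer problem due to Weaver (2004). That problem was solved by Marcus et al. (2015), and the refinement of Bownik et al. (2019) needs more than two measurements per parameter.

In this work, we determine the sharp risk under per-curve budgets, for arbitrary bases and, for balanced covariates, down to $1+o(1)$ measurements per parameter. We adapt the barrier method of Batson et al. (2012) and Marcus et al. (2015) to the bottom of the spectrum. The direct adaptation stops at two measurements per parameter, and we show that this limit is real for general random vectors. We pass it by using the tensor structure of FunCast and a suitable ordering of the measurements. To our knowledge, this upper bound and the matching lower bound are new. The upper bounds assert that good times exist; we do not give a fast algorithm for finding them.

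Section 2 recalls the model. Section 3 computes its exact risk, which already improves (1) under the original assumptions. Section 4 states and proves the main results, Section 5 treats correlated errors, and Section 6 concludes.

## 2 Hypotheses of the functional model

### 2.1 Model definition

Let $H_1=L^2([0,T])$ and $H_2=L^2([T,T+H])$. For $i\in[1:n]$, the deterministic functions $X^{(1)}_{i,0},\dots,X^{(1)}_{i,p}\in H_1$ are the past of the target and of the covariates. FunCast forecasts the future $Y_i^{(2)}$ by
$$\hat Y_i^{(2)}(t;\beta)=\sum_{k=1}^K\sum_{\ell=0}^p\langle X^{(1)}_{i,\ell};\beta_{k,\ell}\rangle_{H_1}\,\psi_k(t).$$
The $\psi_k$ are defined pointwise and are linearly independent in $H_2$. Each $\beta_{k,\ell}$ lies in the span of a basis $B_{\ell,1},\dots,B_{\ell,q_\ell}$.

Let $z_i\in\mathbb R^q$, with $q=\sum_\ell q_\ell$, collect the scores $\langle X^{(1)}_{i,\ell};B_{\ell,r}\rangle_{H_1}$. Every family of score vectors arises from some covariates. If the $z_i$ do not span $\mathbb R^q$, we work in their span and let $q$ denote its dimension. Put
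$$U=\sum_{i=1}^nz_iz_i^\top,\qquad h=\max_i z_i^\top U^{-1}z_i\in[q/n,1].$$
Thus $h$ is the largest leverage. We call the covariates *balanced* if $h=q/n$.

Let $\varphi=(\varphi_1,\dots,\varphi_K)^\top$ be a basis of the span of the $\psi_k$ with $H^{-1}\int_T^{T+H}\varphi\varphi^\top=I_K$. The model then reads
$$\hat Y_i^{(2)}(t;\beta)=(z_i\otimes\varphi(t))^\top b,\qquad b\in\mathbb R^{Kq}.$$
Replacing $z_i$ by $U^{-1/2}z_i$ is a reparametrization, so we may take $U=I_q$ when convenient.

### 2.2 Measurement schedules

A *schedule* assigns distinct times $t_{i1},\dots,t_{im_2}\in(T,T+H]$ to each curve $i$. A common grid is a special case. We keep the noise assumption of Sezgin et al., which is their Assumption 3.

**Assumption 1** For some $\beta^*$, the measurements are $y_{ij}=\hat Y_i^{(2)}(t_{ij};\beta^*)+\varepsilon_{ij}$, where the $\varepsilon_{ij}$ are centered and uncorrelated, with variance $\sigma^2>0$.

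## 3 Model optimization

### 3.1 Risk functions

The FunCast estimator $\hat\beta$ minimizes the sum of squared residuals over all measurements. Its predictive risk is
$$\mathcal R_{\rm pred}=\frac1n\sum_{i=1}^nE\big\|\hat Y_i^{(2)}(\cdot;\hat\beta)-\hat Y_i^{(2)}(\cdot;\beta^*)\big\|_{H_2}^2 .$$
For given covariates and basis, let $\mathcal R^*$ be the minimax value of this risk under independent Gaussian errors. The supremum is over $\beta^*$, and the infimum is over all schedules and all estimators of the $n$ mean curves.

### 3.2 From functional to multivariate setting

The information matrix of a schedule is
$$A=\sum_{i,j}z_iz_i^\top\otimes\varphi(t_{ij})\varphi(t_{ij})^\top .$$
The next statement is classical least squares theory (see, for instance, Mourtada 2022).

**Theorem 1** *If $A$ is invertible, then*
$$\mathcal R_{\rm pred}=\frac{\sigma^2H}{n}\operatorname{Tr}\big((U\otimes I_K)A^{-1}\big).\tag{2}$$
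*Under Gaussian errors, this is the minimax risk for the given schedule. If $A$ is singular, that minimax risk is infinite.*

*Proof.* The loss equals $\frac Hn(\hat b-b^*)^\top(U\otimes I_K)(\hat b-b^*)$, and $\hat b$ is unbiased with covariance $\sigma^2A^{-1}$. This gives (2). Under the prior $\mathcal N(0,\sigma^2x^{-1}I)$, the Bayes risk is (2) with $A+xI$ in place of $A$. Let $x\downarrow0$. ∎

Write $\mathbf X$ for the design matrix in the basis $\psi$, and put $\lambda_X=\lambda_{\min}(\mathbf X^\top\mathbf X/(nm_2))$. This is the normalization under which Lemma 1 of Sezgin et al. holds. Let $\lambda_B$ be the largest eigenvalue of the Gram matrices of the bases $B_\ell$.

**Corollary 1** *If $\lambda_X>0$, $|X^{(1)}_{i,\ell}|\le M_X$ and $|\psi_k|\le M_\psi$, then*
$$\mathcal R_{\rm pred}\le\frac{M_X^2M_\psi^2\lambda_B}{\lambda_X}\cdot\frac{K(p+1)TH\sigma^2}{nm_2}.$$

*Proof.* With $G_\psi=\int\psi\psi^\top$, formula (2) equals $\sigma^2\operatorname{Tr}((n^{-1}U\otimes G_\psi)(\mathbf X^\top\mathbf X)^{-1})$. Now use $\operatorname{Tr}G_\psi\le KHM_\psi^2$ and $\|z_i\|^2\le\lambda_B(p+1)TM_X^2$. ∎

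Under the same assumptions, this is smaller by the factor $K^2(p+1)q$ than the explicit bound behind (1). We now remove these assumptions.

## 4 Theoretical convergence analysis

### 4.1 Assumptions

Only Assumption 1 is used in this section. We write $\preceq$ for the positive semidefinite order and set
$$L_K=32\log_2K+2100,\qquad K^\sharp=K+\min(K,2L_K).$$
The numerical constants have not been optimized.

### 4.2 Convergence rate

**Theorem 2** *Let the covariates and the basis be arbitrary.*

*(a) Suppose that $s=m_2-K^\sharp h>0$. For every $\tau\in[0,1/2]$, there is a schedule for which $A$ is invertible and*
$$\mathcal R_{\rm pred}\le\frac1{1-\tau}\cdot\frac{\sigma^2HKq}{n\,(m_2-K^\sharp h)},\qquad A\succeq\frac{\tau s^2}{96\,m_2}\,U\otimes I_K .\tag{3}$$

*(b) If $\rho=Kh/m_2<1/2$, there is a schedule for which $A$ is invertible and*
$$\mathcal R_{\rm pred}\le\frac{1-\rho}{1-2\rho}\cdot\frac{\sigma^2HKq}{nm_2}.$$

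**Theorem 3** *(a) For all covariates and every basis, $\mathcal R^*\ge\sigma^2HKq/(\kappa nm_2)$, where $\kappa=\sup_t\|\varphi(t)\|^2/K$.*

*For each $\gamma\in(0,1/2)$, there is a constant $C_\gamma$ for which the following also hold.*

*(b) Suppose that $K\ge C_\gamma q\log(2K)$ and $Kq\le(1-\gamma)nm_2$. For all covariates, there is a basis of step functions such that*
$$\mathcal R^*\ge(1-\gamma)\frac{\sigma^2HKq}{nm_2-Kq}.$$

*(c) Let $q$ be arbitrary, let $1/h$ be an integer and let $n\ge q/h$. There are covariates with largest leverage $h$ that have two properties. If $m_2<Kh$, then $\mathcal R^*=\infty$ for every basis. If $Kh\le(1-\gamma)m_2$ and $K\ge C_\gamma\log(2K)$, then for some basis of step functions*
$$\mathcal R^*\ge(1-\gamma)\frac{\sigma^2HKq}{n\,(m_2-Kh)}.$$

**Interpretation of the convergence rate**

Let $K\to\infty$ with $\limsup Kh/m_2<1$, where $1/h$ is an integer and $n\ge q/h$. Since $K^\sharp/K\to1$, Theorems 2(a) and 3(c) give
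$$\sup\mathcal R^*=(1+o(1))\,\frac{\sigma^2HKq}{n\,(m_2-Kh)},\tag{4}$$
where the supremum is over all bases and all covariates with leverages at most $h$. The length $T$ and the constants $M_X,M_\psi,\lambda_X$ have disappeared, and $p$ enters only through $q$.

For balanced covariates, (4) becomes $(1+o(1))\sigma^2HKq/(nm_2-Kq)$. By Theorem 3(b), this is the worst case over bases for *each* balanced family when $q\log K=o(K)$. The requirement $m_2\ge K$ is thus replaced by $nm_2>(1+o(1))Kq$, which is asymptotically the parameter count.

For the Fourier basis with $K$ odd, and for the histogram basis on $K$ equal cells, we have $\kappa=1$. Theorems 2(b) and 3(a) then determine $\mathcal R^*$ within the factor $(1-\rho)/(1-2\rho)$, even for small $K$.

**Impact of unequal leverages**

A few atypical curves can make $h$ large. The next result discounts each curve separately, and allows curve $i$ to have its own number $m_{2,i}$ of measurements.

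**Theorem 4** *Let $S\succ0$ be a $q\times q$ matrix, let $r_i\ge z_i^\top S^{-1}z_i$, and put*
$$W=\sum_{i=1}^n\frac{m_{2,i}\,z_iz_i^\top}{1+Kr_i},\qquad\eta=\max_i\frac{r_i}{1+Kr_i}<\frac1K .$$
*If $S\preceq(1-L_K\eta-\tau)W$ for some $\tau\ge0$, there is a schedule with*
$$A\succ\frac{\tau}{48}\,W\otimes I_K,\qquad\mathcal R_{\rm pred}\le\frac{\sigma^2HK}{n}\operatorname{Tr}(US^{-1}).$$

For $r_i=z_i^\top S^{-1}z_i$, the equation $S=W$ is the Marchenko–Pastur fixed point for vectors with unequal covariances (Wagner et al. 2012). Here it yields a finite-sample bound for every basis.

The hypothesis is close to identifiability. Invertibility of $A$ requires
$$\sum_{i:\,z_i\notin F}m_{2,i}\ge K\operatorname{codim}F\quad\text{for every proper subspace }F\subset\mathbb R^q,\tag{5}$$
because only these curves carry information on $F^\perp\otimes\mathbb R^K$.

Conversely, suppose that $K>L_K$ and that (5) holds strictly after its left side is multiplied by $1-L_K/K$. Kent and Tyler (1991) show that, for $\nu>0$ and an empirical law of $z$, the equation $\Sigma=E[(\nu+q)zz^\top/(\nu+z^\top\Sigma^{-1}z)]$ has a solution $\Sigma\succ0$ if $P(z\in F)<(\nu+\dim F)/(\nu+q)$ for all proper $F$. Give $z_i$ a probability proportional to $m_{2,i}$, and take $\nu+q=(1-L_K/K)\sum_im_{2,i}/K$. Then $S=K\nu\Sigma$ satisfies $S=(1-L_K/K)W$, so Theorem 4 applies with $\tau=0$.

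**Impact of the tensor structure**

Let $U=I_q$ and let the times be independent and uniform. Then $A/m_2$ is a sum of independent matrices $vv^\top$ with total mean $I$ and $E\|v\|^2\le\rho$. These are the hypotheses of Marcus et al. (2015). The following example shows that they cannot imply Theorem 2(a).

Take integers $M>2g\ge2$, and put $\theta=1/M$ and $\alpha=1-g\theta>1/2$. Consider a tree of depth $d$ whose root has $M$ children and whose other internal vertices have $g$ children. Give each non-root vertex $u$ the vector $\sqrt\alpha\,e_u\pm\sqrt\theta\,e_{{\rm parent}(u)}$, with independent fair signs. Give each leaf the further vector $\sqrt{1-\alpha}\,e_u$. The total mean is $I$, and one can take $\rho=\alpha+\theta$.

For any signs, define $x_{\rm root}=1$ and $x_u=\mp\sqrt{\theta/\alpha}\,x_{{\rm parent}(u)}$. Only the further leaf vectors are not orthogonal to $x$, and $\sum\langle v,x\rangle^2=((1-\alpha)/\alpha)^d$. The smallest eigenvalue therefore tends to zero for every outcome, although $\rho$ can be arbitrarily close to $1/2$. For $g=2$ and $M=8$, where $\rho=7/8$, even the normalized trace of the inverse diverges.

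In contrast, apply (3) with $m_2=1$, $\tau=1/2$ and the histogram basis. It shows that vectors with $\sum z_iz_i^\top=I$ and $\|z_i\|^2\le h<1/K^\sharp$ can be split into $K$ classes, each satisfying $\sum z_iz_i^\top\succeq(1-K^\sharp h)^2I/(192K)$. By counting, no such statement holds for $h>1/K$.

### 4.3 Proof of Theorems 2 and 4

A real polynomial $P$ is *stable* if it has no zero whose coordinates all have positive imaginary part. In one variable, this means that it is real-rooted. A real point $w$ is *above the roots* of $P$ if $P(w')>0$ for all $w'\ge w$, coordinatewise. Put $\Phi_k^P=\partial_kP/P$. We use the following facts from Marcus et al. (2015, Sections 2–4, Lemma 5.7 and Corollary 1.5).

- **(F1)** Fixing a variable of a stable polynomial at a real value gives a stable polynomial or zero.
- **(F2)** Above the roots of a stable $P$, each $\Phi_k^P$ is nonnegative, and is nonincreasing and convex in each coordinate.
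- **(F3)** For a square matrix $M$ and independent vectors $v_a$ with $Ev_av_a^\top=\Sigma_a$,
$$E\det\Big(M+\sum_av_av_a^\top\Big)=\prod_a(1+\partial_{y_a})\det\Big(M+\sum_ay_a\Sigma_a\Big)\Big|_{y=0}.$$
- **(F4)** Consider finitely many polynomials of the same degree, with positive leading coefficients, all of whose convex combinations are real-rooted. Given such a combination, one of the polynomials has its largest root no greater than that of the combination.
- **(F5)** If $\sum u_au_a^\top=I$ and $\|u_a\|^2\le\alpha$, the indices can be split into two sets, on each of which $\sum u_au_a^\top\preceq\frac12(1+\sqrt{2\alpha})^2I$.

The operator $1+\partial_a$ preserves stability. Indeed, when all imaginary parts are positive, factoring $P$ in the variable $a$ shows that $\Phi_a^P$ is zero or has negative imaginary part.

**Lemma 1** *Let $w$ be above the roots of a stable $P$, and let $\delta>0$ satisfy $\delta(1+\Phi_a^P(w))\le1$. Then $w$ is above the roots of $\tilde P=(1+\partial_a)P$, and $\Phi_k^{\tilde P}(w)\le\Phi_k^P(w+\delta e_a)$ for all $k$.*

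*Proof of Lemma 1.* The first claim follows from $\tilde P=P(1+\Phi_a^P)$. Since $\partial_k\Phi_a^P=\partial_a\Phi_k^P\le0$, convexity gives
$$\Phi_k^{\tilde P}(w)=\Phi_k^P(w)+\frac{\partial_a\Phi_k^P(w)}{1+\Phi_a^P(w)}\le\Phi_k^P(w)+\delta\,\partial_a\Phi_k^P(w)\le\Phi_k^P(w+\delta e_a).\qquad∎$$

The next lemma exchanges a fraction $\delta_a$ of an averaged measurement for an actual measurement, one index at a time. Condition (ii) is the one that passes the factor two.

**Lemma 2** *Let $v_1,\dots,v_N:[T,T+H]\to\mathbb R^d$ be square integrable, and put $\Sigma_a=H^{-1}\int v_av_a^\top$. Let $C$ be symmetric, let $D\succeq0$ and $\delta_a>0$, and set*
$$M_a=\sum_{a'>a}\delta_{a'}\Sigma_{a'}-C,\qquad a\in[0:N].$$
*Suppose that $M_0\succ0$ and $\vartheta_a\ge\operatorname{Tr}(\Sigma_aM_0^{-1})$. Suppose also that each $a\in[1:N]$ satisfies one of the following conditions:*

*(i) $\delta_a\vartheta_a<1$ and $\delta_a\big(1+\vartheta_a/(1-\delta_a\vartheta_a)\big)\le1$;*

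*(ii) $M_a\succ0$, and for some $\zeta_a>0$ we have $\delta_a\Sigma_a\preceq\zeta_aM_a$ and $\delta_a(1+(1+\zeta_a)\vartheta_a)\le1$.*

*Then there are distinct times $t_a\in(T,T+H]$ such that $A=\sum_av_a(t_a)v_a(t_a)^\top$ satisfies*
$$A-C\succ0,\qquad\operatorname{Tr}(D(A-C)^{-1})\le\operatorname{Tr}(DM_0^{-1}).$$

Note that (i) holds whenever $\delta_a(1+2\vartheta_a)\le1$.

*Proof of Lemma 2.* **Step 1: Reduction.** The mean of an integrable vector function lies in the convex hull of its values on any set of full measure. We can therefore choose independent times $t_a$, with finite and pairwise disjoint supports in $(T,T+H]$, such that $Ev_a(t_a)v_a(t_a)^\top=\Sigma_a$. There are finitely many outcomes, so it suffices to treat $D\succ0$ and pass to a limit.

**Step 2: Barriers.** Put $P_0(u,y)=\det(uD+\sum_ay_a\Sigma_a-C)$ and $P_a=(1+\partial_{y_a})P_{a-1}$. When all variables have positive imaginary part, the matrix in $P_0$ has positive definite imaginary part and is invertible. Hence all the $P_a$ are stable. By (F3),
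$$P_a(u,y)=E\det\Big(uD+\sum_{a'}y_{a'}\Sigma_{a'}-C+\sum_{a'\le a}v_{a'}(t_{a'})v_{a'}(t_{a'})^\top\Big).\tag{6}$$
Let $w^a$ be the point with $u=0$, with $y_{a'}=0$ for $a'\le a$, and with $y_{a'}=\delta_{a'}$ for $a'>a$. We claim that $w^a$ is above the roots of $P_a$, and that $\Phi_k^{P_a}(w^a)\le\Phi_k^{P_0}(w^0)$ for every variable $k$.

For $a=0$, this follows from $M_0\succ0$. Assume it for $a-1$, and write $P=P_{a-1}$. Then $w^{a-1}=w^a+\delta_ae_a$ and $\Phi_a^P(w^{a-1})\le\operatorname{Tr}(\Sigma_aM_0^{-1})\le\vartheta_a$.

In case (i), let $w\ge w^{a-1}$. The roots $-\lambda_j$ of $x\mapsto P(w+xe_a)$ are real and negative, and $\sum_j1/\lambda_j\le\vartheta_a$ by (F2). Thus $\delta_a/\lambda_j\le\delta_a\vartheta_a<1$, so $P(w-\delta_ae_a)>0$. Hence $w^a$ is above the roots of $P$. Taking $w=w^{a-1}$ gives
$$\Phi_a^P(w^a)=\sum_j\frac1{\lambda_j-\delta_a}\le\frac{\vartheta_a}{1-\delta_a\vartheta_a}.$$

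In case (ii), formula (6) and $M_a\succ0$ show that $w^a$ is above the roots of $P$. Moreover, $M_a+x\Sigma_a\succ0$ for $x>-\delta_a/\zeta_a$. By (6) again, the roots $-\mu_j$ of $x\mapsto P(w^a+xe_a)$ satisfy $\mu_j\ge\delta_a/\zeta_a$. Therefore
$$\Phi_a^P(w^a)=\sum_j\frac1{\mu_j}\le(1+\zeta_a)\sum_j\frac1{\mu_j+\delta_a}\le(1+\zeta_a)\vartheta_a .$$
In both cases, Lemma 1 applies at $w^a$ and proves the claim.

**Step 3: Selection.** Put $f(u)=E\det(A-C+uD)$ and $\phi=\operatorname{Tr}(DM_0^{-1})>0$. For $a=N$, the claim gives
$$f\text{ has no root in }[0,\infty),\qquad f'(0)\le\phi f(0).\tag{7}$$
For any independent, finitely supported laws of the times, (F3) and (F1) show that $f$ is real-rooted. It has degree $d$ and leading coefficient $\det D$. By Rolle's theorem applied to $e^{-\phi u}f(u)$, the polynomial $\phi f-f'$ is also real-rooted. To the right of the roots of $f$, the ratio $f'/f$ decreases from $+\infty$ to $0$. So (7) holds exactly when the largest root of $\phi f-f'$ is nonpositive.

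Condition on $t_1$. Convex combinations of the conditional polynomials $\phi f-f'$ correspond to other laws for $t_1$, so they are real-rooted. By (F4), some value of $t_1$ preserves (7). Repeat this for $t_2,\dots,t_N$. At the end $f(u)=\det(A-C+uD)$, and (7) is the desired conclusion. ∎

Condition (ii) needs the measurements not yet processed to cover all directions. We arrange this by repeated halving, a device used by Nitzan et al. (2016).

**Lemma 3** *Let $\sum_{a=1}^Nu_au_a^\top=I$ and $\|u_a\|^2\le\eta$. If $k=0$ or $2^k\eta\le2^{-9}$, there are sets $[1:N]=J_0\supset\dots\supset J_k$ such that*
$$2^{-j-1}I\preceq\sum_{a\in J_j}u_au_a^\top\preceq2^{-j+1}I,\qquad j\in[0:k].$$

*Proof of Lemma 3.* For $\alpha\le2^{-9}$, the two sums in (F5) add up to $I$, so each lies between $\frac12(1-3\sqrt\alpha)I$ and $\frac12(1+3\sqrt\alpha)I$. Put $\gamma_j=3\sqrt{2^{j+1}\eta}$. Then
$$\sum_{j<k}\gamma_j\le\frac{3\cdot2^{-9/2}}{1-2^{-1/2}}<\frac12 .$$
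Given $J_j$ with $j<k$, normalize its vectors by the inverse square root of their sum. Their squared norms are at most $2^{j+1}\eta\le2^{-9}$. Let $J_{j+1}$ be one of the two sets from (F5). By induction, its sum lies between $2^{-j-1}\prod_{l\le j}(1-\gamma_l)I$ and $2^{-j-1}\prod_{l\le j}(1+\gamma_l)I$. Both products belong to $[1/2,2]$. ∎

**Proof of Theorem 4.** Index the measurements by $a\in[1:N]$, and write $z_a,r_a$ for the quantities of the corresponding curve. We apply Lemma 2 with
$$v_a=z_a\otimes\varphi,\quad\Sigma_a=z_az_a^\top\otimes I_K,\quad D=U\otimes I_K,\quad C=\frac\tau{48}W\otimes I_K,\quad\vartheta_a=Kr_a.$$
Put $\omega_a=1/(1+Kr_a)$ and $u_a=\sqrt{\omega_a}\,W^{-1/2}z_a$. Then $\sum u_au_a^\top=I$. Since $W\succeq S$, we also have $\|u_a\|^2\le\omega_ar_a\le\eta$.

Let $k\ge0$ be the largest integer with $2^k\max(2^9\eta,\tau/6)\le1$, and let $k=0$ if there is none. In both cases,
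$$2^{1-k}\le2^{11}\eta+2\tau/3,\qquad k\le\log_2(1/\eta).\tag{8}$$
Take the sets of Lemma 3. Order the measurements so that $J_0\setminus J_1$ comes first, then $J_1\setminus J_2$, and so on, with $J_k$ last. Define
$$\zeta_a=\begin{cases}2^{j+4}\eta,&a\in J_j\setminus J_{j+1},\ j<k,\\1,&a\in J_k,\end{cases}\qquad\delta_a=\frac1{1+(1+\zeta_a)Kr_a}.$$
Since $\zeta_a\le1$, we have $\omega_a/2\le\delta_a\le\omega_a$. Also $\omega_a-\delta_a=Kr_a\zeta_a\omega_a\delta_a\le K\eta\,\zeta_a\omega_a$.

Lemma 3 gives $\sum\zeta_au_au_a^\top\preceq(32k\eta+2^{1-k})I$. Consequently,
$$M_0\succeq\Big(1-K\eta\,(32k\eta+2^{1-k})-\frac\tau{48}\Big)W\otimes I_K .$$
Since $K\eta<1$, we have $K\eta\log_2(1/\eta)\le\log_2K+1$. Together with (8), this yields
$$M_0\succeq(1-L_K\eta-\tau)W\otimes I_K\succeq S\otimes I_K .$$
In particular $\vartheta_a\ge\operatorname{Tr}(\Sigma_aM_0^{-1})$.

Every $a\in J_k$ satisfies (i). Now let $a\in J_j\setminus J_{j+1}$ with $j<k$. All of $J_{j+1}$ comes after $a$, and $\tau/48\le2^{-k-3}\le2^{-j-4}$. Hence
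$$M_a\succeq(2^{-j-3}-\tau/48)\,W\otimes I_K\succeq2^{-j-4}\,W\otimes I_K .$$
On the other hand, $\delta_a\Sigma_a\preceq\eta\,W\otimes I_K$. So $\delta_a\Sigma_a\preceq\zeta_aM_a$, and (ii) holds.

Lemma 2 gives $A\succ C\succeq0$ and
$$\operatorname{Tr}(DA^{-1})\le\operatorname{Tr}(D(A-C)^{-1})\le K\operatorname{Tr}(US^{-1}).$$
Theorem 1 concludes the proof. ∎

**Proof of Theorem 2.** Take $U=I_q$. For (a), put $s'=(1-\tau)s$.

Suppose first that $K^\sharp=K+2L_K$. Take $S=s'I_q$ and $r_i=h/s'$, and put
$$m'=s'+Kh=m_2-2L_Kh-\tau s.$$
Then $W=(m_2/m')S$ and $\eta=h/m'$. Since $K^\sharp\le2K$, we have $m'\ge s/2+Kh\ge m_2/2$. Thus $1-L_K\eta-\tau s/m_2\ge m'/m_2$, and Theorem 4 applies with $\tau s/m_2$ in place of $\tau$. As $W\succeq(s/2)I_q$, it gives (3).

Suppose next that $K^\sharp=2K$. Use Lemma 2 with $v_a=z_a\otimes\varphi$, $D=I$ and
$$\delta_a=\delta=\frac{s'}{s'+2Kh},\qquad C=(m_2\delta-s')I,\qquad\vartheta_a=\frac{Kh}{s'} .$$
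Then $M_0=s'I$ and $\delta(1+2\vartheta_a)=1$. Moreover, $m_2\delta-s'=s'\tau s/(s'+2Kh)\ge\tau s^2/(2m_2)$. This again gives (3).

For (b), take $C=0$, $\delta_a=\delta=(1-2\rho)/(1-\rho)$ and $\vartheta_a=\rho/\delta$. Then $M_0=m_2\delta I$, and (i) holds because $\delta+\rho/(1-\rho)=1$. ∎

### 4.4 Proof of Theorem 3

Take $U=I_q$, and put $N=nm_2$ and $\rho_0=Kq/N$. By Theorem 1, it suffices to bound $n^{-1}\operatorname{Tr}A^{-1}$ from below for every schedule with $A$ invertible.

**Part (a).** We have $\operatorname{Tr}A\le\kappa Km_2q$ and $\operatorname{Tr}A^{-1}\ge(Kq)^2/\operatorname{Tr}A$.

**Part (b).** If $\rho_0\le\gamma$, apply (a) to the histogram basis. So assume that $\gamma\le\rho_0\le1-\gamma$. Set $\theta=\gamma^5/5$, $C_\gamma=10\,\theta^{-7}$ and $x=\theta m_2$.

Divide $(T,T+H]$ into $K^3$ equal cells, and let $\psi=g_c$ on cell $c$, where the $g_c$ are independent $\mathcal N(0,I_K)$ vectors. The matrix $\Gamma=K^{-3}\sum_cg_cg_c^\top$ satisfies $E\|\Gamma-I\|_F^2\le2/K$. By Markov's inequality, $\Gamma\succeq(1-\theta)I$ with probability at least $1/2$.

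A schedule matters only through the cell $c(a)$ of each measurement, so there are at most $K^{3N}$ cases. Fix one. Let $V$ have columns $z_a\otimes g_{c(a)}$, and put
$$G=(VV^\top+xI)^{-1},\qquad F=n^{-1}\operatorname{Tr}G.$$
When $\Gamma\succeq(1-\theta)I$ and $A$ is invertible,
$$n^{-1}\operatorname{Tr}A^{-1}=n^{-1}\operatorname{Tr}\big((I_q\otimes\Gamma)(VV^\top)^{-1}\big)\ge(1-\theta)F.\tag{9}$$

**Step 1: The mean of $F$.** Let $V_c$ consist of the columns in cell $c$, and let $G_c$ be $G$ computed without them. Put $Q_c=V_c^\top G_cV_c$ and $f(y)=y/(1+y)$. The Woodbury identity and the concavity of $f$ give
$$N(\rho_0-\theta F)=\operatorname{Tr}(VV^\top G)=\sum_c\operatorname{Tr}f(Q_c)\le\sum_af\big([Q_{c(a)}]_{aa}\big).$$
The matrix $G_c$ is independent of $g_c$. Also, $G_c-G$ is positive semidefinite, with rank at most $q$ and norm at most $1/x$. Hence
$$E[Q_{c(a)}]_{aa}\le E\operatorname{Tr}\big((z_az_a^\top\otimes I_K)G\big)+\|z_a\|^2q/x .$$
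The average of the right side over $a$ is $EF+q^2/(\theta N)$. This is at most $EF+\theta$, because $q^2/N\le q/K\le\theta^2$. By Jensen's inequality,
$$\rho_0-\theta\,EF\le f(EF+\theta).$$
If $EF\ge1/\gamma$, then $EF\ge\rho_0/(1-\rho_0)$. Otherwise $f(EF+\theta)\ge\rho_0-\theta/\gamma$, and the inverse function $y\mapsto y/(1-y)$ has derivative at most $\gamma^{-2}$ on $(-\infty,1-\gamma]$. In both cases,
$$EF\ge\frac{\rho_0}{1-\rho_0}-\frac\theta{\gamma^3}-\theta.\tag{10}$$

**Step 2: All schedules at once.** Call a cell $c$ *heavy* if $\sum_{a:\,c(a)=c}\|z_a\|^2>w$, where $w=q^2/(\theta^2n)$. Since $\sum_a\|z_a\|^2=m_2q$, there are at most $\theta^2N/q$ heavy cells. Let $F'$ be $F$ computed without their columns. The deleted part has rank at most $\theta^2N$, so $F\le F'\le F+\theta$.

The gradient of $\operatorname{Tr}G$ with respect to $V$ is $-2G^2V$, and its squared Frobenius norm is at most $Kq/x^3$. As a function of the $g_c$, the variable $F'$ therefore has squared Lipschitz constant at most
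$$\frac{Kq\,w}{n^2x^3}\le\frac{q^2}{\theta^5N^2}.$$
A $\Lambda$-Lipschitz function of a standard Gaussian vector falls more than $\theta$ below its mean with probability at most $e^{-\theta^2/(2\Lambda^2)}$ (Boucheron et al. 2013, Theorem 5.6). Since $N\ge Kq$,
$$P(F<EF-2\theta)\le P(F'<EF'-\theta)\le e^{-\theta^7NK/(2q)}\le(2K)^{-5N}.$$
The sum of these probabilities over all cases is at most $1/32$.

Hence some choice of the $g_c$ satisfies $\Gamma\succeq(1-\theta)I$ and, by (10), for every schedule,
$$F\ge\frac{\rho_0}{1-\rho_0}-\frac{4\theta}{\gamma^3}\ge\Big(1-\frac{4\gamma}5\Big)\frac{\rho_0}{1-\rho_0}.$$
With (9), this proves (b).

**Part (c).** Let each coordinate vector of $\mathbb R^q$, multiplied by $\sqrt h$, be the score of exactly $1/h$ curves. Let the remaining scores be zero. Then $A$ has $q$ diagonal blocks of size $K$, each built from $m_2/h$ measurements. It is singular if $m_2<Kh$.

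Each block is a problem with one score and $1/h$ curves. Under the other hypotheses of (c), part (b) provides one basis for which each such problem has risk at least $(1-\gamma)\sigma^2HK/(m_2/h-K)$. Multiplying by the proportion $q/(nh)$ of curves with nonzero score gives the result. ∎

## 5 Extension to correlated errors

The future of a curve usually contains a smooth innovation that its past does not explain. We model it in a square-integrable family $\chi=(\chi_1,\dots,\chi_d)^\top$ of any finite size, and put $\sigma_e^2=H^{-1}\int\|\chi\|^2$.

**Assumption 2** The measurements are $y_{ij}=\hat Y_i^{(2)}(t_{ij};\beta^*)+\xi_i^\top\chi(t_{ij})+\varepsilon_{ij}$. The $\varepsilon_{ij}$ are as in Assumption 1. The vector $\xi=(\xi_1,\dots,\xi_n)$ is centered, has identity covariance, and is uncorrelated with them. Both $\sigma$ and $\chi$ are known.

We fit FunCast by generalized least squares. Equivalently (Henderson 1975), we minimize over $(b,\xi)$ the sum of squared residuals plus $\sigma^2\|\xi\|^2$.

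**Theorem 5** *Under Assumption 2, let the covariates and the basis be arbitrary, with $m_2>2Kh$. There is a schedule for which this estimator satisfies*
$$\mathcal R_{\rm pred}\le\frac{Hq}n\left(\sigma_e^2+\frac{K(\sigma^2+2\sigma_e^2)}{m_2-2Kh}\right).$$
*If $m_2\ge4Kh$, then for all covariates there are $\psi$ and $\chi$, with the same $\sigma_e$, for which the Gaussian minimax risk is at least one fifth of this bound.*

*Proof.* Take $U=I_q$. For a measurement $a$ of curve $i$, put $v_a=(z_i\otimes\varphi,\ e_i\otimes\chi)$. Let $D$ be the projection on the coordinates of $b$, and let $C=-\sigma^2(I-D)$. With $A$ as in Lemma 2, the estimation error of $(b,\xi)$ is
$$(A-C)^{-1}\Big(\sum_av_a(t_a)\varepsilon_a-\sigma^2(0,\xi)\Big).$$
It is centered with covariance $\sigma^2(A-C)^{-1}$. Hence $\mathcal R_{\rm pred}=\frac{\sigma^2H}n\operatorname{Tr}(D(A-C)^{-1})$.

Put $\rho=Kh/m_2$, and take $\delta_a=\delta=(1-2\rho)\sigma^2/(\sigma^2+2\sigma_e^2)$. In this proof, functions are normed in $L^2(dt/H)$. We have $M_0=R^*R$, where
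$$R(b,\xi)=\Big(\big(\sqrt{m_2\delta}\,[(z_i\otimes\varphi)^\top b+\xi_i^\top\chi]\big)_{i\le n},\ \sigma\xi\Big).$$
Let $Q=H^{-1}\int\varphi\chi^\top$. By Bessel's inequality, $\|Q\|_F^2\le\sigma_e^2$. The map $R$ has the left inverse
$$\Lambda(f,x)=\Big(\sum_iz_i\otimes\Big[\frac{\langle\varphi,f_i\rangle}{\sqrt{m_2\delta}}-\frac{Qx_i}\sigma\Big],\ \frac x\sigma\Big).$$
Thus $M_0\succ0$ and $M_0^{-1}=\Lambda(RM_0^{-1}R^*)\Lambda^*\preceq\Lambda\Lambda^*$.

The matrix $\sigma^2\Lambda\Lambda^*$ is the covariance of $(b^\circ,\xi^\circ)$, where
$$b^\circ=\sum_iz_i\otimes\Big(\frac{\sigma w_i}{\sqrt{m_2\delta}}-Q\xi_i^\circ\Big)$$
and the $w_i,\xi_i^\circ$ are independent standard Gaussian vectors. Computing $E\|b^\circ\|^2$ and $E\|(z_i\otimes\varphi)^\top b^\circ+\chi^\top\xi_i^\circ\|^2$ gives
$$\sigma^2\operatorname{Tr}(DM_0^{-1})\le q\Big(\frac{K\sigma^2}{m_2\delta}+\sigma_e^2\Big),\qquad\sigma^2\operatorname{Tr}(\Sigma_aM_0^{-1})\le\|z_i\|^2\Big(\frac{K\sigma^2}{m_2\delta}-\|Q\|_F^2\Big)+\sigma_e^2 .$$
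We may therefore take $\vartheta_a=\rho/\delta+\sigma_e^2/\sigma^2$, for which $\delta(1+2\vartheta_a)=1$. Lemma 2 gives the upper bound.

For the lower bound, take the histogram basis, and let $\chi_k$ be $\sigma_e$ times the indicator of cell $k$. If curve $i$ has $c_{ik}$ measurements in cell $k$, the Gaussian information matrix for $b$ is
$$\sum_{i,k}\frac{Kc_{ik}}{\sigma^2+c_{ik}\sigma_e^2}\,z_iz_i^\top\otimes e_ke_k^\top .$$
Its trace is at most $Kq\min\{m_2/(\sigma^2+\sigma_e^2),\,K/\sigma_e^2\}$. As in Theorems 1 and 3(a), the minimax risk is then at least
$$\frac{Hq}n\max\Big\{\frac{K(\sigma^2+\sigma_e^2)}{m_2},\ \sigma_e^2\Big\}.$$
For $m_2\ge4Kh$, the upper bound is at most five times this value. ∎

## 6 Conclusion

We sharpened the convergence theorem of FunCast in two ways. Under its original assumptions, the bound can be divided by $K^2(p+1)q$. With suitably chosen curve-specific times, boundedness is unnecessary and good conditioning can be proved from a condition on the leverages. The worst-case minimax risk is then asymptotic to $\sigma^2HKq/(n(m_2-Kh))$, and the least squares estimator attains it, even with one measurement per curve.

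Three questions remain open. Our selection of the times uses expected determinants, and we do not know how to carry it out in polynomial time. We also do not know whether $K^\sharp$ can be replaced by $K$ for every $K$; with the present constants, $K^\sharp<2K$ only for $K$ above roughly 5000. Finally, Theorem 5 needs a known error covariance and is optimal only up to a constant factor.

## References

Avron, H., Boutsidis, C.: Faster subset selection for matrices and applications. SIAM Journal on Matrix Analysis and Applications **34**(4), 1464–1499 (2013)

Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM Journal on Computing **41**(6), 1704–1721 (2012)

Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press, Oxford (2013)

Bownik, M., Casazza, P.G., Marcus, A.W., Speegle, D.: Improved bounds in Weaver and Feichtinger conjectures. Journal für die reine und angewandte Mathematik **749**, 267–293 (2019)

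Cai, T.T., Yuan, M.: Optimal estimation of the mean function based on discretely sampled functional data: phase transition. The Annals of Statistics **39**(5), 2330–2355 (2011)

Cohen, A., Davenport, M.A., Leviatan, D.: On the stability and accuracy of least squares approximations. Foundations of Computational Mathematics **13**, 819–834 (2013)

Crambes, C., Mas, A.: Asymptotics of prediction in functional linear regression with functional outputs. Bernoulli **19**(5B), 2627–2651 (2013)

Dereziński, M., Warmuth, M.K., Hsu, D.: Unbiased estimators for random design regression. Journal of Machine Learning Research **23** (2022)

Henderson, C.R.: Best linear unbiased estimation and prediction under a selection model. Biometrics **31**(2), 423–447 (1975)

Kent, J.T., Tyler, D.E.: Redescending M-estimates of multivariate location and scatter. The Annals of Statistics **19**(4), 2102–2119 (1991)

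Lau, L.C., Wang, R., Zhou, H.: Experimental design using interlacing polynomials. In: Symposium on Simplicity in Algorithms (2025)

Marcus, A.W., Spielman, D.A., Srivastava, N.: Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. Annals of Mathematics **182**(1), 327–350 (2015)

Mourtada, J.: Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. The Annals of Statistics **50**(4), 2157–2178 (2022)

Nikolov, A., Singh, M.: Maximizing determinants under partition constraints. In: ACM Symposium on Theory of Computing (2016)

Nikolov, A., Singh, M., Tantipongpipat, U.: Proportional volume sampling and approximation algorithms for A-optimal design. Mathematics of Operations Research **47**(2) (2022)

Nitzan, S., Olevskii, A., Ulanovskii, A.: Exponential frames on unbounded sets. Proceedings of the American Mathematical Society **144**(1), 109–118 (2016)

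Ramsay, J.O., Silverman, B.W.: Functional Data Analysis. Springer, New York (2005)

Sezgin, S., Jacques, J., Mokrani, K., Allio, S.: FunCast: a forecasting model for functional data using covariates. Manuscript (n.d.)

Sun, X., Du, P., Wang, X., Ma, P.: Optimal penalized function-on-function regression under a reproducing kernel Hilbert space framework. Journal of the American Statistical Association **113**, 1601–1611 (2018)

Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics **12**, 389–434 (2012)

Wagner, S., Couillet, R., Debbah, M., Slock, D.T.M.: Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback. IEEE Transactions on Information Theory **58**(7), 4509–4537 (2012)

Weaver, N.: The Kadison–Singer problem in discrepancy theory. Discrete Mathematics **278**, 227–239 (2004)

Yan, S., Yao, F.: Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468 (2026)
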